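# The Price of Budget-Free Surrogates for Evolutionary Submodular Maximization with Small Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm evo-SMC of Zhu, Basu and Pavan gives a $1/2$-approximation for monotone submodular maximization under a cost constraint. For each cardinality it stores the best set under the objective $f$ and the best set under the surrogate $f/c$, which does not depend on the budget. We determine how far this design can be improved by using $m$ budget-free surrogates $f/h(c)$ when every element costs a small fraction of the budget.

For each finite family of power surrogates $f/c^\gamma$ that includes $f/c$, we compute the exact polynomial-time approximation ratio. Power surrogates are optimal among all *regular* ones, those for which $xh'(x)/h(x)$ has a finite limit at $0$. The best ratio is $1/2$ for one surrogate, about $0.5709$ for two, and $1-1/e-\Theta(1/m)$ for $m$. The first and last bounds also hold for arbitrary concave $h$. In contrast, one surrogate that knows the budget approaches $1-1/e$. When large costs are allowed, no finite family of concave $h$ improves on $1/2$.

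## 1 Introduction

A set function $f$ on a ground set $V$ is submodular when the gain from adding an element can only shrink as the set grows. It is monotone when these gains are nonnegative. In Submodular Maximization with Cost constraints (SMC), elements have costs, and we seek the most valuable set of total cost at most a budget $\beta$. Greedy selection with partial enumeration achieves ratio $1-1/e$ (Sviridenko, 2004). No larger constant is possible with polynomially many evaluations, even for unit costs (Nemhauser & Wolsey, 1978).

Evolutionary algorithms for SMC repeatedly mutate stored solutions, and must decide which ones to keep. POMC (Qian et al., 2017) keeps the entire trade-off between value and cost, which may be very large. EAMC (Bian et al., 2020) keeps two sets of each cardinality, the best under $f$ and the best under the surrogate $f/(1-e^{-c/\beta})$. Both were shown to achieve ratio $\frac12(1-1/e)$.

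Zhu, Basu and Pavan (2024) raised this guarantee to $1/2$. Their algorithm evo-SMC uses the surrogate $f/c$ together with a one-element augmentation. They point out that this surrogate is independent of $\beta$, which makes it attractive when budgets change. This raises two questions. Would a different budget-free surrogate, or several of them, do better? How much is lost by not using the budget?

### 1.1 Our Contributions

We study the algorithm that keeps, for each cardinality, the best set under $f$ and under each of $m$ surrogates $f/h(c)$. With arbitrary costs, no choice of concave functions $h$ beats $1/2$ (Proposition 10). Our main results therefore concern small costs, where the choice matters.

- **An exact formula.** For power surrogates $f/c^\gamma$ with exponents in a finite set $\Gamma\ni1$, the polynomial-time ratio is an explicit number $\rho(\Gamma)$. It is approached in $O(mn^2K_\beta)$ expected iterations, where $K_\beta$ is the largest feasible cardinality (Theorem 1). Exceeding it by a constant can take $n^{\Omega(\log n/\log\log n)}$ iterations (Theorem 4).
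- **The best surrogates.** Among regular budget-free surrogates, powers are optimal, and $f/c$ is an optimal single choice. Adding $f/c^{3/4}$ raises the ratio to $3^{3/4}/4\approx0.5699$, although neither surrogate beats $1/2$ without the other. The best pair achieves about $0.5709$ (Corollary 9).
- **The price of ignoring the budget.** With $m$ budget-free surrogates, all regular or all concave, the best ratio is $1-1/e-\Theta(1/m)$ (Theorem 8 and Corollary 9).

**Table 1.** Best polynomial-time ratios for surrogates $f/h(c)$.

| Surrogates besides $f$ | Costs | Best ratio |
|---|---|---|
| finitely many, concave | arbitrary | $1/2$ (attained by evo-SMC) |
| one, budget-free, regular or concave | small | $1/2$ |
| two, budget-free, regular | small | $\approx0.5709$ |
| $m$, budget-free, all regular or all concave | small | $1-1/e-\Theta(1/m)$ |
| one, using the budget | small | $1-1/e$ (EAMC's surrogate) |

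### 1.2 Additional Related Work

Liu and Qian (2025) improved the guarantee of POMC to $1/2$ and obtained $0.6174$ with a different algorithm, EPOL. Neither belongs to the family studied here. Friedrich and Neumann (2015) and Qian, Xue and Wang (2024) gave instances that trap single-objective evolutionary algorithms near $1/2$ under a cardinality constraint. Storing a set of each cardinality escapes those traps.

Powers of the cost appear in the greedy rule of Lin and Bilmes (2010). Baliga, Xie and Byju (2026) show that this rule has ratio $0$ unless the exponent is $1$.

The induction on cardinality in Section 3 follows Bian et al. (2020) and Zhu et al. (2024), who each maintain a bound on one surrogate. We use a lower envelope of several surrogates, and prove that for powers the best envelope gives the exact ratio. The product form of our hard objective is familiar from tight examples for the greedy algorithm.

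**Organization.** Section 2 fixes notation. Section 3 presents the algorithm and its guarantee, and Section 4 proves the matching lower bound. Section 5 optimizes over surrogates, and Section 6 concludes.

## 2 Preliminaries

Let $|V|=n$. The function $f$ is monotone and submodular with $f(\emptyset)=0$, and is accessed by a value oracle. Costs are positive, and $c(X)=\sum_{u\in X}c(u)$.

**Problem 1 (SMC).** Maximize $f(X)$ subject to $c(X)\le\beta$.

We write $\mathrm{OPT}$ for an optimal set. An instance is *$\eta$-small* if $c(u)\le\eta\beta$ for every $u\in V$.

The *elasticity* of a positive function $h$ is $E_h(x)=xh'(x)/h(x)$. We use right derivatives, and statements about derivatives refer to the points where they exist.

**Definition 1 (Surrogates).** A nondecreasing, locally Lipschitz function $h:(0,\infty)\to(0,\infty)$ defines the surrogate
$$g_h(X)=f(X)/h(c(X)),\qquad g_h(\emptyset)=0.$$
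We call $h$ *regular* if $E_h(x)$ has a finite limit as $x\to0$. This limit is its *exponent*. A family of such functions is *budget-free* if the same functions are used on all instances.

For example, $x^\gamma$, $\ln(1+x)$ and $1-e^{-x}$ are regular. Dividing all costs by $\beta$ makes the budget $1$ and replaces $h(x)$ by $h(\beta x)$. This does not change how a power surrogate ranks sets.

## 3 An Evolutionary Algorithm with Several Surrogates

Let $\mathcal H=\{h_1,\dots,h_m\}$, and put $h_0\equiv1$, so that $g_{h_0}=f$.

> **Algorithm 1.**
> 1. Set $P_{j,i}\gets\emptyset$ for $0\le j\le m$ and $0\le i\le n$.
> 2. Repeat $T$ times:
>    - Let $S$ be the content of a uniformly random slot $P_{j,i}$.
>    - Obtain $S'$ by flipping the membership of each element independently with probability $1/n$.
>    - If $c(S')\le\beta$, set $P_{j,|S'|}\gets S'$ for every $j$ with $g_{h_j}(S')>g_{h_j}(P_{j,|S'|})$.
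> 3. Output the stored set of largest value.

In all lower bounds we also let the algorithm output any feasible set obtained by adding one element to a set that was ever stored. The case $\mathcal H=\{x\}$ then covers evo-SMC.

The *small-cost ratio* $\alpha(\mathcal H)$ is the supremum of the numbers $\alpha$ with the following property. For some $\eta>0$ and some polynomial $T(n)$, on every $\eta$-small instance the output has value at least $\alpha f(\mathrm{OPT})$ with probability at least $1/2$.

For power surrogates, this ratio is determined by the following curve.

**Definition 2 (The curve $\psi_\Gamma$).** Let $\Gamma=\{\gamma_1,\dots,\gamma_m\}$ with $1=\gamma_1>\dots>\gamma_m>\gamma_{m+1}:=0$. Put $L_j(x)=x/(\gamma_j+x)$, $a_1=0$ and $d_m=a_{m+1}=\infty$. For $j<m$, let
$$d_j=\max\{a_j,\ \gamma_j(1/\gamma_{j+1}-1)\},$$
and let $a_{j+1}$ be the first $x>d_j$ at which $L_j(d_j)(x/d_j)^{\gamma_{j+1}}=L_{j+1}(x)$. Define
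$$\psi_\Gamma(x)=\begin{cases}L_j(x),&a_j\le x\le d_j,\\ L_j(d_j)\,(x/d_j)^{\gamma_{j+1}},&d_j\le x\le a_{j+1},\end{cases}\qquad \rho(\Gamma)=\psi_\Gamma(1).$$

The point $a_{j+1}$ exists because the power curve starts below $L_{j+1}$ and is unbounded.

To interpret $L_j$, normalize $\beta=f(\mathrm{OPT})=1$. A set of cost $x$ and value $y$ can gain at rate at least $1-y$ by adding optimal elements. To first order, this rate improves $f/c^{\gamma_j}$ exactly when $y<L_j(x)$.

**Theorem 1.** *Let $\mathcal H=\{x^\gamma:\gamma\in\Gamma\}$, with $\Gamma$ as in Definition 2. On every $\eta$-small instance, Algorithm 1 finds a feasible set of value at least $(1-\eta)\rho(\Gamma)f(\mathrm{OPT})$ within $e(m+1)n(n+1)K_\beta$ expected iterations.*

The proof uses two lemmas about the curve.

**Lemma 2.** *The function $\psi=\psi_\Gamma$ has the following properties.*

1. *$E_\psi$ is nonincreasing and $1-\psi\le E_\psi\le1$. Moreover, $\psi$ is concave and $\psi(x)\le x$.*
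2. *On $[a_j,a_{j+1})$ we have $\psi\ge L_j$ and $E_\psi\ge\gamma_{j+1}$.*
3. *For $j<m$, on $[d_j,d_{j+1}]$ we have $\psi\le L_{j+1}$ and $E_\psi\le\gamma_{j+1}$.*

*Proof.* The elasticity of $L_j$ is $1-L_j$, which is decreasing. It is at least $\gamma_{j+1}$ on $[a_j,d_j)$ and at most $\gamma_{j+1}$ from $d_j$ on. Hence the power piece starting at $d_j$ stays above $L_j$, and its elasticity $\gamma_{j+1}$ is at least $1-\psi$.

This piece meets $L_{j+1}$ from below, so $E_{L_{j+1}}(a_{j+1})\le\gamma_{j+1}$. These facts give parts 2 and 3 and the claims about $E_\psi$ in part 1.

Every piece is concave, and the slope does not increase at a junction. Finally, $\psi(x)/x$ is nonincreasing and tends to $1$ at $0$. ∎

**Lemma 3.** *There are $J\le m$ and $r_1,\dots,r_J>0$ such that $\varphi(x)=\min_{j\le J}r_jx^{\gamma_j}$ satisfies $\varphi(1)=\rho(\Gamma)$ and $\varphi'+\varphi\le1$ on $[0,1)$.*

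*Proof.* Let $J$ be the first index with $d_J\ge1$. For $j\le J$, put $p_j=\min\{d_j,1\}$ and choose $\varphi_j(x)=r_jx^{\gamma_j}$ with $\varphi_j(p_j)=\psi_\Gamma(p_j)$.

For $j<J$, Lemma 2(3) gives $\varphi_{j+1}(p_j)\le\psi_\Gamma(p_j)=\varphi_j(p_j)$. Thus $\varphi_{j+1}<\varphi_j$ beyond $p_j$. It follows that $\varphi(1)=\varphi_J(1)=\rho(\Gamma)$, and that within $[0,1]$ the function $\varphi_j$ can attain the minimum only on $[0,p_j]$.

Let $D_j=\varphi_j'+\varphi_j$. Then $D_j(p_j)=\psi_\Gamma(p_j)/L_j(p_j)\le1$. The derivative $D_j'$ has the sign of $x+\gamma_j-1$, so on any interval $D_j$ is largest at an endpoint.

Consider the pieces of $\varphi$ from left to right. The first is $\varphi_1$, and there $D_1\le D_1(p_1)\le1$. At the left end of a later piece $\varphi_j$ the slope drops, so $D_j\le1$ at that point by induction. Hence $D_j\le1$ from there to $p_j$. ∎

*Proof of Theorem 1.* Normalize $\beta=f(\mathrm{OPT})=1$. Call a size $i$ *good* if $i=0$, or if $g_{h_j}(P_{j,i})\ge r_j$ for some $1\le j\le J$. A good size stays good. At the largest good size, some slot holds a set $X$ with $f(X)\ge\varphi(x)$, where $x=c(X)$.

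If $x>1-\eta$, concavity gives $f(X)\ge(1-\eta)\varphi(1)$, and we are done. We are also done if $f(X)=1$.

Otherwise, by submodularity, the marginal gains of the elements of $\mathrm{OPT}\setminus X$ sum to at least $1-f(X)$. Their costs sum to at most $1$. So one of them, say $u$, satisfies
$$
\begin{aligned}
f(X\cup\{u\})&\ge f(X)+c(u)(1-f(X))\\
&\ge\varphi(x)+c(u)(1-\varphi(x)) &&\text{since }c(u)\le1\\
&\ge\varphi(x+c(u)) &&\text{by Lemma 3 and concavity.}
\end{aligned}
$$
The set $X\cup\{u\}$ is feasible, and producing it makes the next size good.

**Bound on the number of iterations.** An iteration produces this set with probability at least $1/(e(m+1)n(n+1))$. The largest good size can increase at most $K_\beta$ times, and the slots $P_{0,i}$ retain the best value found. ∎

The same proof applies to EAMC's surrogate with $\varphi(x)=1-e^{-x}$, and gives ratio $(1-\eta)(1-1/e)$. This is the invariant of Bian et al. (2020).

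## 4 A Matching Lower Bound

We say that $\mathcal H$ is *held to $v$* if the following holds for every $\eta>0$. There are $\kappa>0$ and, for all large $n$, an $\eta$-small instance on which, with probability $1-o(1)$, the output has value at most $(v+o(1))f(\mathrm{OPT})$ throughout the first $n^{\kappa\log n/\log\log n}$ iterations. This implies $\alpha(\mathcal H)\le v$.

**Theorem 4.** *Let $\mathcal H$ be a finite budget-free family of regular functions, and let $\varepsilon>0$. Let $\Gamma$ consist of $1$ and the exponents of $\mathcal H$ that lie in $(0,1)$. Then $\mathcal H$ is held to $\rho(\Gamma)+\varepsilon$. If all its exponents are below $1$, it is held to $1/2+\varepsilon$.*

Extra slots only slow the proof of Theorem 1 by a constant factor. Therefore $\alpha(\mathcal H)=\rho(\Gamma)$ for every finite family of powers that includes $x$.

The hard instances have a few *rare* elements, which form the optimum, and many *common* elements. We arrange that, under each surrogate, a set with a few rare elements loses to a set of the same size with none. The winner may be cheaper, equally expensive or more expensive, depending on the surrogate.

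**Definition 3 (Trap).** Let the budget be $1$. Let $\psi$ be continuous, concave and increasing on $[0,1]$ with $\psi(0)=0$, and let $b\in(0,1)$. The pair $(\psi,b)$ is a *trap of value* $v=\psi(b)/b$ for $\mathcal H$ if:

- **(T1)** $E_\psi(x)\ge1-x$ on $(0,1)$, and $1/(1+b)<v<1$.
- **(T2)** For every sufficiently small $\Delta>0$ there are $\sigma\in(0,\Delta]$ and $\xi\in(0,1)$ such that, for all $h\in\mathcal H\cup\{h_0\}$, $x\in[0,b]$ and $s\in(0,\sigma]$,
$$\frac{\psi(x)+s(1-\psi(x))}{h(x+s)}<\max_{z\in\{\xi s,\ s,\ s+\Delta\}}\frac{\psi(x+z)}{h(x+z)}.\tag{1}$$

We first show that the common elements are explored before any rare element appears.

**Lemma 5.** *Put $K=\ln n/(5\ln\ln n)$ and suppose $K_\beta\le K$. Suppose $V$ consists of at most $K$ rare elements and at most six classes of interchangeable common elements, each of size at least $n/7$. Let $k\ge1$. With probability $1-o(1)$:*

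1. *In the first $\lceil\sqrt n\rceil$ iterations no rare element is added, and every feasible set of common elements is produced, up to interchanges within classes.*
2. *In the first $n^{k/2}$ iterations, no mutation flips more than $k$ elements that are rare or belong to its parent.*

*Proof.* A rare element is flipped in the first $\lceil\sqrt n\rceil$ iterations with probability $O(K/\sqrt n)$.

The slots of sizes above $K$ stay empty, so each iteration mutates $\emptyset$ with probability at least $1/2$. Fix the number of elements to be taken from each class, with total at most $K$. Using $\binom Nr\ge(N/r)^r$, a mutation of $\emptyset$ produces exactly these counts with probability at least $\frac14(7K)^{-K}$. This is at least $\frac14n^{-1/5}$ for large $n$. There are at most $(K+1)^6$ choices of counts, and each is missed with probability at most $\exp(-n^{3/10}/8)$. This proves part 1.

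At most $2K$ elements are rare or belong to the parent. So one iteration violates part 2 with probability at most $(2K/n)^k$, and a union bound completes the proof. ∎

This is our only use of the parent selection rule. The lower bounds therefore also cover st-evo-SMC (Zhu et al., 2024) with any fixed error parameter below $1$, since its biased choice is $\emptyset$ during these initial iterations.

**Lemma 6.** *If $\mathcal H$ has a trap of value $v$, then it is held to $v$.*

*Proof.* Choose $\Delta,\sigma,\xi$ as in (T2), with $2\Delta\le\min\{\eta,1-b\}$. Put $\ell=\lfloor\xi K\rfloor$.

**The instance.** The set $O$ consists of $\ell$ rare elements of cost $1/\ell$. Each remaining element has a type, $A$ or $B$, and one of the three costs
$$\xi/\ell,\qquad 1/\ell,\qquad 1/\ell+\Delta.$$
The six classes have nearly equal sizes. The budget is $1$, so $K_\beta\le K$, and the instance is $\eta$-small for large $n$.

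For $X\subseteq V$, put $s=c(X\cap O)$, $a=\min\{1,c(X\cap A)\}$ and $t=\min\{1,c(X\cap B)\}$. Define
$$f(X)=s+(1-s)\big[tv+(1-t)\psi(a)\big].$$
Concavity gives $\psi(x)\ge vx$ for $x\le b$ and $\psi(x)\le vx$ for $x\ge b$. In particular $\psi\le v$. Now
$$1-f(X)=(1-s)\big[(1-v)+(1-t)(v-\psi(a))\big].$$
The set functions $1-s$, $1-t$ and $v-\psi(a)$ are nonnegative, nonincreasing and supermodular. Sums and products preserve this combination of properties. Hence $f$ is monotone and submodular. Also $f(\emptyset)=0$ and $f(\mathrm{OPT})=f(O)=1$.

**Mixing types does not help.** For $a+t\le1$, we claim that
$$tv+(1-t)\psi(a)\le\max\{\psi(a+t),\ v(a+t)\}.\tag{2}$$
This is immediate if $(1-t)\psi(a)\le va$. Otherwise $v<(1-t)\psi(a)/a$, and the left side is at most
$$(a+t)(1-t)\frac{\psi(a)}a\le(a+t)e^{-t}\frac{\psi(a)}a\le\psi(a+t).$$
The last step holds because $e^x\psi(x)/x$ is nondecreasing by (T1).

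**Rare elements are rejected.** Let $X$ be feasible and contain $r$ rare elements, where $1\le r\le\sigma\ell$. Put $s=r/\ell$ and $x=c(X\setminus O)$, and fix $h\in\mathcal H\cup\{h_0\}$. We find a feasible set $Y$ of common elements with $|Y|=|X|$ and $g_h(Y)>g_h(X)$.

*Case 1: $x>b$.* By (2) and $v(1+x)>1$,
$$f(X)\le vx+s(1-vx)<v(x+s).$$
Replace every element of $X$ by an element of type $B$ with the same cost. The resulting set $Y$ has the same cost as $X$ and value $v(x+s)$.

*Case 2: $x\le b$.* By (2), $g_h(X)$ is at most the left side of (1). Let $z$ attain the maximum in (1). Replace each common element of $X$ by an element of type $A$ with the same cost. Replace the $r$ rare elements by $r$ elements of type $A$ with total cost $z$; the available costs allow all three values of $z$. The resulting set $Y$ costs $x+z\le1$ and has value $\psi(x+z)$, so (1) applies.

Now apply Lemma 5 with $k=\sigma\ell$. After the initial iterations, each slot holds a best feasible set of common elements of its size, if there is one. By induction, every later offspring within the first $n^{k/2}$ iterations has at most $k$ rare elements, and is rejected if it has any. Thus no stored set meets $O$. Even after adding one element, its value is at most $v+1/\ell$. ∎

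The next lemma reduces (T2) to a comparison of slopes.

**Lemma 7.** *Let $\psi$ be continuous, concave and increasing on $[0,1]$, with $\psi(0)=0$ and $\psi(1)<1$. Suppose that, for each $h\in\mathcal H\cup\{h_0\}$, every point of $[0,1]$ has a relative neighborhood throughout which one of the following holds for some $\theta>0$:*

- *(a) $\psi'\ge(1+\theta)(1-\psi)$;*
- *(b) $h'/h\ge(1-\psi)/\psi+\theta$;*
- *(c) $h'/h\le\psi'/\psi-\theta$.*

*Suppose the neighborhoods of types (b) and (c) are bounded away from $0$. Then (T2) holds for every $b<1$.*

*Proof.* Take finite subcovers and a common $\theta$. For small $\Delta$, each interval $[x,x+2\Delta]$ with $x\le b$ lies within one neighborhood. Put $q=(1-\psi)/\psi$. On the neighborhoods of types (b) and (c), $q$ is uniformly continuous, and $q$ and $h'/h$ are at most some constant $M$. Choose $\xi<\min\{1,\theta/(2M)\}$, and let $\sigma$ be sufficiently small.

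In case (a), take $z=s$. Uniform continuity gives
$$\psi(x+s)-\psi(x)\ge s(1+\theta)(1-\psi(x+s))>s(1-\psi(x)).$$

In the other cases, divide both sides of (1) by $\psi(x)/h(x)$ and take logarithms. In case (b), the left side is at most
$$sq(x)-\int_x^{x+s}(q+\theta)\le-\theta s/2,$$
while $z=\xi s$ gives at least $-M\xi s>-\theta s/2$. In case (c), the left side is at most $M\sigma$, while $z=s+\Delta$ gives at least $\theta\Delta>M\sigma$. ∎

*Proof of Theorem 4.* Take $\psi(x)=e^{\zeta(1+x)}\psi_\Gamma(x)$ for a small $\zeta>0$. On each of the finitely many pieces in $[0,1]$, $\psi_\Gamma''$ is bounded above by a negative constant, and $\psi_\Gamma'\le1$. So $\psi$ is concave for small $\zeta$.

Lemma 2 gives $E_\psi(x)\ge1-x$ and $\psi(b)/b>1/(1+b)$. The value $\psi(b)/b$ tends to $\rho(\Gamma)<1$ as $\zeta\to0$ and $b\to1$. We can therefore satisfy (T1) with $v\le\rho(\Gamma)+\varepsilon$.

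We first check Lemma 7 for $h(x)=x^\gamma$, where $\gamma\in\Gamma\cup\{0\}$ or $\gamma>1$. Condition (a) holds near $0$, since $\psi'(0)=e^\zeta$. For $x>0$, choose $j$ with $x\in[a_j,a_{j+1})$.

- If $\gamma\ge\gamma_j$, then $\psi(x)>L_j(x)$ gives $\gamma/x>(1-\psi(x))/\psi(x)$. So (b) holds near $x$.
- If $\gamma\le\gamma_{j+1}$, then $E_{\psi_\Gamma}\ge\gamma$ throughout $(0,a_{j+1})$. So (c) holds near $x$ with $\theta=\zeta$.

Fix finite subcovers for the exponents that occur. If $h$ has exponent $\gamma$, the elasticity of $h(\beta x)$ tends to $\gamma$ uniformly on $(0,1]$ as $\beta\to0$. For a small enough budget $\beta$, the same conditions thus hold for the rescaled family with half the margin. Lemmas 7 and 6 prove the first assertion.

For the second assertion, we prove the following statement, which we also use in Section 5.

> $(*)$ Suppose that, after rescaling, each function $R_h(x)=x/h(x)$ is strictly increasing on $(0,1]$ and tends to $0$ at $0$. Then $\mathcal H$ is held to every $v\in(1/2,1)$.

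Take $\psi(x)=vx$ and $b$ close to $1$, so that (T1) holds. The left side of (1) is at most $vR_h(x+s)+R_h(s)$. The choice $z=s+\Delta$ gives $vR_h(x+s+\Delta)$. By compactness, $R_h(y+\Delta)-R_h(y)$ has a positive minimum on $[0,1-\Delta]$. Hence (1) holds for small $\sigma$, which proves $(*)$.

If all exponents are below $1$, then for small $\beta$ all rescaled elasticities are bounded by a constant below $1$. Thus $(*)$ applies. ∎

## 5 The Best Budget-Free Surrogates

A concave function need not be regular, since its elasticity may oscillate between scales. One could hope to use this freedom to imitate EAMC's surrogate at many budgets at once. We show that the loss is still of order at least $1/m$.

**Theorem 8.** *There is an absolute constant $c_0>0$ such that every budget-free family of $m$ concave functions is held to $1-1/e-c_0/m$. If $m=1$, it is held to $1/2+\varepsilon$ for every $\varepsilon>0$.*

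*Proof.* First let $m=1$. If $h(x)/x$ is bounded near $0$, concavity makes $h$ regular with exponent $1$. Theorem 4 then applies, with $\rho(\{1\})=1/2$. Otherwise $x/h(x)$ tends to $0$ at $0$ and is strictly increasing, so $(*)$ applies.

For general $m$, we choose a budget at which all the elasticities often stay away from that of $1-e^{-x}$. We then reduce the slope of this curve in those places.

**Choosing the budget.** Put $W_h(y)=E_h(e^y)\in[0,1]$. Since $h'/h$ is nonincreasing, $W_h(y)\ge e^{y-y'}W_h(y')$ for $y<y'$. Hence $W_h(y)-y$ is nonincreasing, and $W_h$ has total variation at most $2U+1$ on any interval of length $U$.

Divide $[1/2,1]$ into $N=200m$ intervals $I$ of length $\delta=1/(2N)$, with midpoints $x_I$. The elasticity of $1-e^{-x}$ is $\lambda_*(x)=x/(e^x-1)$. Its derivative lies in $[-1/2,-1/3]$ on $[1/2,1]$, so the numbers $\lambda_*(x_I)$ are at least $\delta/3$ apart.

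Let $\omega_h(y)$ be the variation of $W_h$ on $[y-\delta,y+\delta]$. Say that $h$ *blocks* $I$ if
$$|W_h(y)-\lambda_*(x_I)|\le\delta+\omega_h(y)\tag{3}$$
holds at $y=\ln(\beta x_I)$. For fixed $y$, at most $7+6\omega_h(y)/\delta$ intervals satisfy (3).

Choose $\ln\beta$ uniformly in $[0,1]$. The variation of $W_h$ on $[-1-\delta,1+\delta]$ is at most $6$. So the expected number of intervals blocked by $h$ is at most
$$\int_{-1}^1\left(7+\frac{6\omega_h(y)}{\delta}\right)dy\le14+12\cdot6=86.$$
Fix a budget for which at most $86m<N/2$ intervals are blocked, and rescale it to $1$. For $x\in I$ we have $|\ln x-\ln x_I|\le\delta$. Thus on an unblocked interval, each $E_h$ stays above $\lambda_*(x_I)+\delta$ throughout, or below $\lambda_*(x_I)-\delta$ throughout. The latter is always true for $h_0$.

**Building the trap.** Let $w(x)$ be one quarter of the distance from $x$ to the boundary of its interval if that interval is unblocked, and $0$ elsewhere. Then $w\le\delta/8$ and $\delta/64\le\int_0^1w\le\delta/32$. Define
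$$\Lambda(x)=\int_0^x\left(1+\frac{\delta}{128}-w\right),\qquad \psi=1-e^{-\Lambda}.$$
We have $|\Lambda(x)-x|\le\delta/32$, $|\Lambda'-1|\le\delta/8$ and $\Lambda(1)\le1-\delta/128$. The function $\psi$ is concave, since $\Lambda'$ is continuous and $\Lambda''\le1/4<(\Lambda')^2$.

Put $\lambda(x)=x(1-\psi(x))/\psi(x)=x/(e^{\Lambda(x)}-1)$, so that $E_\psi=\lambda\Lambda'$. On $[1/2,1]$, the mean value theorem gives $|\lambda-\lambda_*|\le3\delta/32$. Also $|E_\psi-\lambda|\le\delta/8$ there. On each interval $I$, both $\lambda$ and $E_\psi$ are therefore within $\delta/2$ of $\lambda_*(x_I)$.

It follows that (b) or (c) of Lemma 7 holds in the interior of each unblocked interval. Every other point has $w=0$, so (a) holds near it. This proves (T2).

For (T1), on $(0,1/2]$ we have $E_\psi=\Lambda/(e^\Lambda-1)\ge1-\Lambda/2\ge1-x$. On $[1/2,1]$ we have $E_\psi\ge\lambda_*(1)-\delta>1/2$. Finally,
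$$0.6<\psi(1)\le1-\frac1e-\frac{\delta}{128e}.$$
Take $b$ close to $1$ and apply Lemma 6. ∎

Let $\rho_m$ be the supremum of $\rho(\Gamma)$ over the sets $\Gamma$ of Definition 2 with at most $m$ exponents.

**Corollary 9.** *The supremum of $\alpha(\mathcal H)$ over budget-free families of $m$ regular functions is $\rho_m$. Moreover,*
$$\rho_1=\frac12,\qquad\rho_2=\frac1{1+\gamma_*}\approx0.5709,\qquad\frac{c_0}m\le1-\frac1e-\rho_m\le\frac1m,$$
*where $\gamma_*\approx0.7516$ is the solution in $(1/2,1)$ of $\gamma^\gamma(1-\gamma)^{1-\gamma}=1/(1+\gamma)$.*

*Proof.* The first assertion follows from Theorems 1 and 4. Indeed, if some exponent is at least $1$, then the set $\Gamma$ in Theorem 4 has at most $m$ members. Otherwise the ratio is at most $1/2=\rho_1$.

Definition 2 gives $\rho(\{1,\gamma\})=1/2$ for $\gamma\le1/2$. For $1/2<\gamma<1$ it gives
$$\rho(\{1,\gamma\})=\min\left\{\gamma^\gamma(1-\gamma)^{1-\gamma},\ \frac1{1+\gamma}\right\}.$$
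The first term increases with $\gamma$ and the second decreases, which determines $\rho_2$.

Powers with exponents in $(0,1]$ are concave, so Theorems 1 and 8 give $\rho_m\le1-1/e-c_0/m$.

The remaining bound is clear for $m=1$. For $m\ge2$, take $\gamma_j=q^{j-1}$ with $q=(e-1)^{-1/(m-1)}$. On $[a_j,a_{j+1})$ with $j<m$, Lemma 2(2) gives
$$\psi_\Gamma'\ge q\gamma_j\psi_\Gamma/x\ge q(1-\psi_\Gamma).$$
If $a_m\ge1$, integration yields $\rho(\Gamma)\ge1-e^{-q}$. Otherwise $\rho(\Gamma)=L_m(1)=1-1/e$. In both cases the loss is at most $(1-q)e^{-q}\le0.31/(m-1)\le1/m$. ∎

Finally, we show that the gains above need the assumption of small costs. The example uses the familiar device of a dense element that leaves no room for a large optimal one (cf. Khuller, Moss & Naor, 1999).

**Proposition 10.** *Let $\mathcal H$ be any finite family of concave functions, possibly depending on the budget, and let $0<\varepsilon\le1/4$. There are instances with unrestricted costs on which, with probability $1-o(1)$, the output has value at most $(1/2+\varepsilon)f(\mathrm{OPT})$ for $n^{\Omega(\log n/\log\log n)}$ iterations.*

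*Proof.* Let $\beta=1$, $v=1/2+\varepsilon$ and $\ell=\lfloor\varepsilon K/4\rfloor$. The rare elements are $o$, of cost $3/4$, and a set $O$ of $\ell$ elements of cost $1/(4\ell)$. The other elements are split evenly into a class $Z$ of cost $(1+\varepsilon)/4$ and a class $P$ of cost $\tau=\varepsilon/(4\ell)$. Define the monotone submodular function
$$f(X)=\tfrac12|X\cap\{o\}|+\min\left\{v,\ v|X\cap Z|+\frac{|X\cap O|}{2\ell}\right\}.$$
The set $O\cup\{o\}$ is feasible and has value $1$. No feasible set contains both $o$ and an element of $Z$.

Let $Y_i$ consist of one element of $Z$ and $i-1$ elements of $P$. Call the size $i$ *low* if $i=0$ or $Y_i$ is feasible. Apply Lemma 5 with $k=\varepsilon\ell$. We show by induction that no stored set contains $o$, and that no stored set of low size meets $O$. This holds during the initial iterations, which produce every feasible $Y_i$.

A stored set whose size is not low lies in $O\cup P$ and has more than $11/(16\tau)$ elements. After at most $k$ removals, its elements of $P$ still cost at least $11/16-2\ell\tau>1/4$. So $o$ cannot be added to it. Now consider a feasible offspring $X$ of size $i$.

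- If $o\in X$, its parent had low size. Then $f(X)\le1/2+\varepsilon/2<v$ and $c(X)>c(Y_i)$, so $X$ is rejected.
- If $X$ meets $Z$, then $f(X)=v$ and $c(X)\ge c(Y_i)$, so $X$ is rejected.
- Suppose $X\subseteq O\cup P$ has low size and contains $r\ge1$ elements of $O$. Then $f(X)<v$. Since $(1+\varepsilon)/4+(r-1)\tau<v/2$,
$$\frac{c(Y_i)}{f(Y_i)}<\frac12+2(i-r)\tau\le\frac{c(X)}{f(X)}.$$
So $Y_i$ has both larger value and larger density. As $h(x)$ and $x/h(x)$ are nondecreasing, $g_h(Y_i)>g_h(X)$, and $X$ is rejected.

This completes the induction. If $o$ fits into a stored set, that set lies in $P$, and the result has value $1/2$. Every other possible output has value at most $v$. ∎

## 6 Conclusions

The surrogate $f/c$ of evo-SMC is an optimal single budget-free choice among regular or concave $h$, even when all costs are small. For small costs, additional surrogates do help. Within either class, coming within $\varepsilon$ of $1-1/e$ takes $\Theta(1/\varepsilon)$ of them, whereas one suffices if it may use the budget.

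Two questions remain open. Our lower bounds are superpolynomial, and we do not know whether they can be made exponential for every $\Gamma$. We also do not know whether a single budget-free function that is neither regular nor concave can beat $1/2$.
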